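# SIMULTANEOUS PERTURBATION IN QUANTUM SUPERPOSITION UNDER UNCONTROLLABLE NOISE

Claude

*Autonomous unpublished manuscript*

Abstract — **A smooth strongly convex function of $d$ variables, with smoothness order $\gamma\ge2$, is minimized from $n$ noisy calls made in quantum superposition. The noise is classical and changes at every call. It consists of a bounded centered random function and an arbitrary offset of size at most $C_v$, common to the whole superposition. Only calls are counted. For $n\ge d^2(1+C_v)^2$ the minimax mean-square error has order $(d/n)^{(\gamma-1)/\gamma}$, which saves a factor $d$ in calls over every classical algorithm. If the random noise is uncorrelated at distinct points, then for fixed $d$ and $C_v$ the order is $n^{-2(\gamma-1)/\gamma}$, the square of the Polyak–Tsybakov rate. Both gains disappear when $C_v^2\ge n\ge d^2$.**

Index Terms — **Simultaneous perturbation, SPSA, arbitrary noise, gradient estimation, quantum computing, quantum error correction, minimax rate.**

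## I. Introduction

Simultaneous perturbation stochastic approximation (SPSA) estimates a gradient from observations

$$y_k=F(w_k,x_k)+v_k$$

at randomly perturbed points $x_k$. Here $w_k$ is an uncontrollable random element and $v_k$ is an "almost arbitrary" noise. Granichin [1] studied this model and proposed preparing the perturbation in quantum superposition, so that one step would give the whole gradient.

The circuit in [1] is described without noise. Its last step lists inner products that a single run does not deliver. If its registers are simply measured, it returns one classical SPSA sample. This leaves a question: *does a superposed perturbation help when the noise is that of the observation model?*

There is reason to doubt it. The experimenter cannot put $w_k$ in superposition. Nor can a call be undone, because the next call has a different noise. The unknown values therefore remain in the registers and tend to destroy interference. We show that, for bounded noise, a quantum circuit still gains over every classical algorithm. The sample functions $F(w,\cdot)$ need not even be continuous.

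### A. Preview Example

Let $G_1,\dots,G_N$ be unrelated functions from a finite set to $\{-1,1\}$ with a common mean $m$. Each may be called once. Classical sampling determines $m$ to within about $N^{-1/2}$.

Let $|e\rangle$ be the uniform superposition of the arguments, and let a control qubit select the phase $\exp(\pm i\pi G/4)$. One call produces

$$2^{-1/2}\big[(1\pm im)|e\rangle\pm i(G-m)|e\rangle\big].$$

The unknown vector $(G-m)|e\rangle$ is orthogonal to $|e\rangle$. So we can remove the sign in front of it without knowing it. The two branches then have inner product

$$\tfrac12\big[(1+im)^2+1-m^2\big]=1+im-m^2 .$$

After $N$ calls with the same control qubit, the inner product is $(1+im-m^2)^N$. This distinguishes $m=0$ from $m=\pi/N$. The unknown part of the state has not been erased, but it is now the same in both branches. Section III does this for real values and for $d$ means at once.

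### B. Earlier Works

Polyak and Tsybakov [2] found the classical rate $n^{-(\gamma-1)/\gamma}$, and the term SPSA is due to Spall [3]. The same rate under almost arbitrary noise is proved in [1]. Work on the dimension [4, 5] led to the upper bound $(d^2/n)^{(\gamma-1)/\gamma}$, recently shown to be optimal [6, 7]. We use a kernel in the radial variable, as in [4].

Jordan's algorithm [8] reads a gradient from one accurate call to a smooth function; see also [9]. It applies when each $F(w,\cdot)$ is smooth, but gives no guarantee under rough noise of constant size. The quantum methods of [10–12] require coherent, reversible access to the source of randomness. With such access, Cao, Hu, Hu and Wang [12] reach accuracy $\varepsilon$ for $\gamma=3$ in $O(d^{3/2}\varepsilon^{-3/4})$ calls, assuming only bounded variance. Theorem 2 gives the same count without that access, for bounded noise uncorrelated at distinct points.

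The closest work on changing oracles is by Hu et al. [13]. They obtain a nearly quadratic gain in mean estimation using logarithmically many calls to each sampling oracle. They also prove that there is no gain with one call per oracle and a small work register. We use one call per oracle. There is no conflict, since ours is a value oracle and our workspace is unrestricted. In quantum search, oracle noise can destroy the gain [14] or leave it intact [15], depending on its form.

Several of our tools are borrowed. Protecting a signal phase by error correction comes from quantum metrology [16, 17]. Comparing Gram matrices is standard in state conversion [18]. The final Fourier measurement follows [8, 10]. The lower bounds combine Assouad's method, the adversary argument [19], and the freedom to choose a dilation of a noisy channel [20, 21]. To our knowledge, the one-call conversion of Section III and the resulting quantum rates are new.

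### C. Contents of This Paper

Section II states the problem. Section III describes the circuit and its accuracy. Section IV gives the rates of the resulting algorithm, and Section V gives lower bounds. The proofs are in the Appendix.

## II. Problem Statement and Main Assumptions

We seek the minimum point $\theta^\star$ of $f:\mathbb R^d\to\mathbb R$. Norms of vectors are Euclidean, and norms of derivatives are operator norms of multilinear forms. Fix $0<\mu<A$, $M>0$, $\sigma>0$ and $\gamma=\ell+\rho\ge2$, where $\ell$ is an integer and $0<\rho\le1$.

**(A.1)** $\|\theta^\star\|\le1$, $|f(\theta^\star)|\le1$, and $\langle x-\theta^\star,\nabla f(x)\rangle\ge\mu\|x-\theta^\star\|^2$ for all $x$.

**(A.2)** $\nabla f$ is Lipschitz with constant $A$.

**(A.3)** $\|D^\ell f(x)-D^\ell f(x')\|\le M\|x-x'\|^\rho$ for all $x,x'$. If $\gamma=2$, we take $M=A$.

Calls are made at points of $\mathbb Q^d$. The noises satisfy the following conditions.

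**(B.1)** $F(w,x)=f(x)+\xi(w,x)$, where $|\xi(w,x)|\le\sigma$ and $\mathrm E\,\xi(w,x)=0$. The elements $w_k$ have the same unknown law as $w$. Each is independent of everything preceding the $k$th call.

**(B.2)** $|v_k|\le C_v$. The number $v_k$ may be random and may depend on $w_1,\dots,w_k$ and on earlier measurement outcomes. It is the same for all points of the superposition.

The last requirement corresponds to the independence of noise and perturbation in [1]. Some results use one further condition.

**(W)** $\mathrm E\{\xi(w,x)\xi(w,x')\}=0$ whenever $x\ne x'$.

The $k$th call adds $F(w_k,x)+v_k$ to a value register. In the Fourier basis of that register it acts as

$$|x,t\rangle\longmapsto e^{it(F(w_k,x)+v_k)}|x,t\rangle. \tag{1}$$

The frequency $t$ ranges over a countable set of reals chosen by the algorithm. A lattice of frequencies corresponds to modular addition.

An algorithm knows the constants above and makes at most $n$ calls. Between calls it may apply any quantum operations on a separable workspace. Gates and memory are not counted. We call an algorithm *classical* if it measures $x$ before each call.

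Define the minimax risk

$$R_n=\inf\,\sup\ \mathrm E\|\hat\theta-\theta^\star\|^2 ,$$

with the infimum over algorithms and the supremum over problems satisfying (A.1–3) and (B.1–2). Let $R_n^W\le R_n$ be the risk when (W) is also imposed. Put

$$p=\frac{\gamma-1}{\gamma},\qquad L=1+C_v .$$

The letters $c,C$ denote positive constants that depend only on $\gamma,\mu,A,M,\sigma$. They never depend on $n$, $d$ or $C_v$.

## III. Basic Circuit and Trial Perturbations

Let $\Delta$ be uniform on $\{-1,1\}^d$, and let $u$ be independent and uniform on a finite set $U$. Fix a kernel $K:U\to[-1,1]$. For a function $G(u,\Delta)$ put

$$H(\Delta)=\mathrm E_u\{K(u)G(u,\Delta)\}.$$

SPSA estimates $\mathrm E\{\Delta H(\Delta)\}$ by sampling $(u,\Delta)$. We estimate the same vector with a circuit, described here for $|G|\le1$.

Put $P(t)=1/(2t^2)$ on the set $\mathcal T=\{(4l+1)\pi/4:\ l\in\mathbb Z\}$. These weights sum to one. For $a\in\mathbb R^d$ define

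$$c_a(u,\Delta)=\tfrac12K(u)\sin\langle a,\Delta\rangle,\qquad z_G(a)=\mathrm E\{c_aG\}.$$

One call, applied to a known state, produces

$$\Psi_a(G)=\sum_{u,\Delta}\ \sum_{t\in\mathcal T}\ \sum_\pm\Big(\frac{P(t)\,(1\pm c_a(u,\Delta))}{2^{d+1}|U|}\Big)^{1/2}e^{\pm itG(u,\Delta)}\,|u,\Delta,\pm t\rangle. \tag{2}$$

Let $y$ be an independent variable uniform on $[-1,1]$, and let $\mathcal L$ be the $L^2$ space of $(u,\Delta,y)$. In this space put

$$b_G=\operatorname{sign}(G(u,\Delta)-y),\qquad \tilde c_a=\frac{c_a}{1+\sqrt{1-\|c_a\|^2}} .$$

Lemma 1 in the Appendix gives an isometry $V_a$, independent of $G$, that maps $\Psi_a(G)$ exactly to

$$\Phi_a(G)=2^{-1/2}\big[(1+iz_G(a))\oplus(b_G-z_G(a)\tilde c_a)\big]\in\mathbb C\oplus\mathcal L. \tag{3}$$

As in the preview example, the large unknown part $b_G$ does not depend on the control variable $a$.

For functions $G_1,\dots,G_N$ and a parameter $s\in(0,1]$, the circuit is as follows.

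1. Prepare a control register in the state $\psi(a)$, the square root of the density of $\mathcal N(0,s^2\mathrm I/d)$.
2. For $k=1,\dots,N$, take fresh registers. Controlled on $a$, produce $\Psi_a(G_k)$ with one call and apply $V_a$.
3. Measure the momentum $-i\nabla_a$ of the control register. Multiply the outcome by $4/N$ to obtain $\hat m$.

For functions bounded by $B$, divide the frequencies by $B$ and multiply the output by $B$.

Let $H_k$ correspond to $G_k$, and let $\bar H=N^{-1}\sum_kH_k$. Throughout, $\operatorname{Var}$ denotes variance over $\Delta$.

**Theorem 1.** *If $G_1,\dots,G_N$ are arbitrary functions bounded in absolute value by $B$, and $0<s\le1$, then the circuit calls each of them once, and*

$$\mathrm E\big\|\hat m-\mathrm E\{\Delta\bar H(\Delta)\}\big\|^2\le s^4\operatorname{Var}\bar H+\frac4{N^2}\sum_{k=1}^N\operatorname{Var}H_k+\frac{4d^2B^2}{s^2N^2}. \tag{4}$$

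The proof is in Appendix A.

*Remark 1.* Classical sampling has mean-square error of order $dB^2/N$ in general. The first two terms of (4) contain no factor $d$. They also involve the functions only after averaging over $u$, and this averaging suppresses noise satisfying (W). These two facts produce the two gains below.

## IV. Rate of Convergence

Take $U=\{1/J,2/J,\dots,1\}$ with $J>\ell$. Let $K_0$ be the polynomial of degree at most $\ell$ such that

$$\mathrm E\{uK_0(u)\}=1,\qquad \mathrm E\{u^lK_0(u)\}=0\quad(0\le l\le\ell,\ l\ne1). \tag{5}$$

The moment matrices of $u$ are positive definite and converge to the Hilbert matrix as $J\to\infty$. Hence $|K_0|\le\bar K$ on $U$, where $\bar K$ depends only on $\ell$.

To estimate $\nabla f(\theta)$, run the circuit with $K=K_0/\bar K$ and

$$G_k(u,\Delta)=F(w_k,\theta+\beta u\Delta)+v_k ,$$

and put $\hat g=\bar K\hat m/\beta$. Starting from $\hat\theta_0=0$, iterate

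$$\hat\theta_l=\mathcal P\big(\hat\theta_{l-1}-\mu A^{-2}\hat g_l\big), \tag{6}$$

where $\mathcal P$ is the projection on the unit ball. Each iterate is rounded to a rational point, and the batch sizes grow geometrically. For large $C_v$ we replace the circuit by a superposition of two points, in which $v_k$ is a global phase. Appendix B specifies this variant and all the parameters.

**Theorem 2.** *If* (A.1–3) *and* (B.1–2) *hold, then for all $n,d\ge1$ the algorithm (6) gives*

$$R_n\le C\min\Big\{\frac dn+\frac{d^3L^2}{n^2},\ \frac{d^2}n\Big\}^p .$$

*Moreover, if* (W) *holds, then*

$$R_n^W\le C\min\Big\{\frac{d^3L^2}{n^2},\ \frac{d^2}n\Big\}^p .$$

*The bound $C(d^2/n)^p$ holds with no restriction on the size of $v_k$.*

The proof is in Appendix B.

## V. Lower Bounds

**Theorem 3.** *If $n\ge d^2$, then for every $C_v\ge0$:*

(i) $R_n\ge c\,(d/n)^p$;

(ii) $R_n^W\ge c\min\{d^2L^2/n^2,\ d^2/n\}^p$;

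(iii) *every classical algorithm has worst-case risk at least $c\,(d^2/n)^p$, even under* (W).

The proof is in Appendix C. Part (iii) is a bounded-noise version of the known classical bound [6, 7]. It is included so that the comparison is made in one model.

Table I lists the cases in which Theorems 2 and 3 match up to constants.

TABLE I. MINIMAX RISK OF QUANTUM ALGORITHMS

| Noise | Range | Order of the risk |
|---|---|---|
| (B.1–2) | $n\ge d^2L^2$ | $(d/n)^p$ |
| (B.1–2) and (W) | $d$ fixed, $n\ge d^2$, any $L$ | $\min\{L^2/n^2,\,1/n\}^p$ |
| either class | $L^2\ge n\ge d^2$ | $(d^2/n)^p$ |

*Remark 2.* Bound (i) remains true if every sample function $F(w_k,\cdot)$ is disclosed in full. So in the first row, one quantum call is as useful, in minimax order, as the entire sample function.

*Remark 3.* At a fixed frequency $v_k$ is a global phase, so it might seem harmless. The last row shows otherwise. A large offset destroys coherence between frequencies, and no quantum algorithm then improves on the order $(d^2/n)^p$.

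## VI. Conclusion

Superposing the trial perturbation helps even when the noise is classical, rough and never repeated. For a fixed bound on the arbitrary noise and $n\ge d^2L^2$, it saves a factor $d$ in calls. Under (W) it doubles the exponent of $n$.

Some questions remain. Under (W) and for fixed $L$, our bounds on the number of calls differ by a factor $\sqrt d$. Without (W), the dependence on $d$ is not settled for $L^2<n<d^2L^2$. We have also not estimated the number of elementary gates needed to approximate $V_a$.

## Appendix

The coordinates of $\Delta$ are centered and orthonormal. Bessel's inequality therefore gives, for every real function $h$,

$$\|\mathrm E\{\Delta h(\Delta)\}\|^2\le\operatorname{Var}h\le\mathrm Eh^2. \tag{7}$$

We also use two standard Poincaré inequalities:

- If $a\sim\mathcal N(0,s^2\mathrm I/d)$ and $z$ is smooth with mean zero, then $\mathrm Ez(a)^2\le(s^2/d)\,\mathrm E\|\nabla z(a)\|^2$.
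- On the cube, $\operatorname{Var}h\le\frac14\sum_j\mathrm E(h(\Delta)-h(\Delta^j))^2$, where the superscript $j$ reverses the $j$th sign.

Complex inner products are linear in the second argument.

### A. Proof of Theorem 1

By scaling, assume $B=1$. The Fourier series

$$1-\frac{2|x|}\pi=\frac8{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos lx}{l^2},\qquad|x|\le\pi,$$

gives $\sum_{t\in\mathcal T}P(t)\cos tD=1-|D|/2$ for $|D|\le4$. For $t\in\mathcal T$ we have $\sin tD=\cos t(D-2)$. Hence

$$\sum_tP(t)\cos tD=1-\frac{|D|}2,\qquad\sum_tP(t)\sin tD=\frac D2\qquad(|D|\le2). \tag{8}$$

**Lemma 1.** *There are isometries $V_a$, measurable in $a$, such that $V_a\Psi_a(G)=\Phi_a(G)$ for all $G$ with $|G|\le1$.*

*Proof.* Take two such functions $G,G'$. Put $D=G-G'$, $z=z_G(a)$ and $z'=z_{G'}(a)$. Integration over $y$ gives

$$\langle b_{G'},b_G\rangle=1-\mathrm E|D|,\qquad\langle c_a,b_G\rangle=z .$$

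By (2) and (8),

$$\langle\Psi_a(G'),\Psi_a(G)\rangle=\mathrm E\Big\{1-\frac{|D|}2+\frac{ic_aD}2\Big\}=\frac{1+\langle b_{G'},b_G\rangle+i(z-z')}2 .$$

Let $q=(1-\|c_a\|^2)^{1/2}$. Then

$$\langle b_{G'}-z'\tilde c_a,\ b_G-z\tilde c_a\rangle=\langle b_{G'},b_G\rangle+zz'\Big(\frac{1-q}{1+q}-\frac2{1+q}\Big)=\langle b_{G'},b_G\rangle-zz' .$$

Also $(1-iz')(1+iz)=1+i(z-z')+zz'$. So the families (2) and (3) have the same Gram matrix.

The correspondence between them therefore extends to an isometry of their closed spans. Send the orthogonal complement of the first span into a separate copy of the query space. Both families are continuous in $G$ and $a$. Gram–Schmidt orthogonalization over the rational-valued $G$ then shows that $V_a$ is measurable in $a$. ∎

Write $\Phi_k=\Phi_a(G_k)$ and $z_k=z_{G_k}$. Before the measurement, the state of the circuit is

$$\Xi(a)=\psi(a)\,\Phi_1\otimes\dots\otimes\Phi_N .$$

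Each $\Phi_k$ is a unit vector, smooth in $a$, and its second component is real. Therefore

$$\partial_j\Phi_k=\tfrac i2(\partial_jz_k)\Phi_k+\Phi_{k,j}^\perp,\qquad\Phi_{k,j}^\perp\perp\Phi_k .$$

Let $m=\mathrm E\{\Delta\bar H\}$. The vector $(-i\partial_j-Nm_j/4)\Xi$ is a sum of $N+1$ orthogonal terms. One is $\Phi_1\otimes\dots\otimes\Phi_N$ multiplied by

$$-i\partial_j\psi+\psi\Big(\frac12\sum_k\partial_jz_k-\frac{Nm_j}4\Big).$$

Each of the others has one factor replaced by $\Phi^\perp_{k,j}$. Since $\psi$ is real,

$$\mathrm E\|\hat m-m\|^2\le\frac{16}{N^2}\int\|\nabla\psi\|^2da+\mathrm E_a\Big\|\frac2N\sum_k\nabla z_k-m\Big\|^2+\frac{16}{N^2}\sum_{k,j}\mathrm E_a\|\partial_j\Phi_k\|^2, \tag{9}$$

where $\mathrm E_a$ refers to the density $\psi^2$.

*First term.* The integral equals $d^2/(4s^2)$. This gives the last term of (4).

*Second term.* By symmetry, $\mathrm E\{\Delta\cos\langle a,\Delta\rangle\}=0$. Hence

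$$2\nabla z_k=\mathrm E\{\Delta\cos\langle a,\Delta\rangle\,(H_k-\mathrm EH_k)\}. \tag{10}$$

For fixed $\Delta$, the variable $\langle a,\Delta\rangle$ has law $\mathcal N(0,s^2)$. By (7) and $1-\cos x\le x^2/2$, the second term is at most

$$\mathrm E_a\mathrm E_\Delta\{(1-\cos\langle a,\Delta\rangle)^2(\bar H-\mathrm E\bar H)^2\}\le\tfrac34s^4\operatorname{Var}\bar H .$$

*Third term.* We have $\|c_a\|\le1/2$, so $q\ge\sqrt3/2$. The map $c\mapsto c/(1+\sqrt{1-\|c\|^2})$ has derivative of norm $1/(q(1+q))\le1$ at $c_a$. Thus $\|\tilde c_a\|\le1/2$ and $\|\partial_j\tilde c_a\|\le\|\partial_jc_a\|\le1/2$. It follows from (3) that

$$\sum_j\|\partial_j\Phi_k\|^2\le\frac12\Big(\|\nabla z_k\|^2+\frac12\|\nabla z_k\|^2+\frac d2z_k^2\Big).$$

The function $z_k$ is odd, so the Gaussian Poincaré inequality gives $d\,\mathrm E_az_k^2\le\mathrm E_a\|\nabla z_k\|^2$. By (7) and (10), $\|\nabla z_k\|^2\le\frac14\operatorname{Var}H_k$. The third term of (9) is therefore at most $4N^{-2}\sum_k\operatorname{Var}H_k$. This proves (4). ∎

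### B. Proof of Theorem 2

Fix a rational point $\theta$ with $\|\theta\|\le1$ and a radius $r\in(0,1]$. Choose a rational $\beta$ with $r/2\le\beta\sqrt d\le r$. The points $\theta+\beta u\Delta$ are distinct and lie within distance $3$ of $\theta^\star$. At these points

$$|F|\le B_0:=1+9A/2+\sigma .$$

So Theorem 1 applies with $B=B_0+C_v\le CL$.

We first show that, for all $N$ larger than a constant, $N$ calls give an estimate with

$$\mathrm E\|\hat g-\nabla f(\theta)\|^2\le\frac{\mu^2}{16A^2}\|\nabla f(\theta)\|^2+C\Big(r^{2\gamma-2}+\frac{\nu(N)}{r^2}\Big). \tag{11}$$

Here $\nu$ may be any of

$$\nu_1(N)=\frac dN+\frac{d^3L^2}{N^2},\qquad\nu_2(N)=\frac{d^3L^2}{N^2},\qquad\nu_3(N)=\frac{d^2}N,$$

where $\nu_2$ requires (W).

*1) The Taylor remainder.* Let $S(x)$ be $f(\theta+x)$ minus its Taylor polynomial of degree $\ell$. On the ball $\|x\|\le r$, condition (A.3) gives $\|\nabla S\|\le Mr^{\gamma-1}$. It also shows that $\nabla S$ is Lipschitz there with constant $Mr^{\gamma-2}$. By (5),

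$$\bar KH_k(\Delta)=\beta\langle\nabla f(\theta),\Delta\rangle+Q(\Delta)+\zeta_k(\Delta), \tag{12}$$

where

$$Q=\mathrm E_u\{K_0(u)S(\beta u\Delta)\},\qquad\zeta_k=\mathrm E_u\{K_0(u)\xi(w_k,\theta+\beta u\Delta)\}.$$

The offset $v_k$ has disappeared because $\mathrm EK_0=0$.

Integration along the $j$th coordinate gives

$$\tfrac12|S(\beta u\Delta)-S(\beta u\Delta^j)|\le\beta\big(|\partial_jS(\beta u\Delta)|+M\beta r^{\gamma-2}\big).$$

The vector of right-hand sides has norm at most $2M\beta r^{\gamma-1}$. By the Poincaré inequality on the cube,

$$\operatorname{Var}Q\le C\beta^2r^{2\gamma-2}. \tag{13}$$

*2) The basic circuit.* Take $J=\max\{N,\ell+1\}$. Then $\mathrm E\operatorname{Var}\zeta_k\le V$, where $V=\bar K^2\sigma^2$ in general and $V=\bar K^2\sigma^2/N$ under (W). The functions $\zeta_k$ are independent and centered, so their average satisfies $\mathrm E\operatorname{Var}\bar\zeta\le V/N$. From (12),

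$$\begin{aligned}
\mathrm E\operatorname{Var}(\bar K\bar H)&\le2\beta^2\|\nabla f(\theta)\|^2+2\operatorname{Var}Q+V/N,\\
\mathrm E\operatorname{Var}(\bar KH_k)&\le2\beta^2\|\nabla f(\theta)\|^2+2\operatorname{Var}Q+V .
\end{aligned}$$

By (7) and (12),

$$\big\|\bar K\,\mathrm E_\Delta\{\Delta\bar H\}-\beta\nabla f(\theta)\big\|^2\le\operatorname{Var}(Q+\bar\zeta).$$

No measurement is made inside a batch. We may therefore apply Theorem 1 conditionally on all its $w_k$ and $v_k$. Using (13) and $\beta^{-2}\le4d/r^2$, we obtain

$$\mathrm E\|\hat g-\nabla f(\theta)\|^2\le\Big(4s^4+\frac{16}N\Big)\|\nabla f(\theta)\|^2+Cr^{2\gamma-2}+\frac C{r^2}\Big(\frac{dV}N+\frac{d^3L^2}{s^2N^2}\Big).$$

Choose $s^4=\mu^2/(128A^2)$ and $N\ge512A^2/\mu^2$. This gives (11) for $\nu_1$ and $\nu_2$.

*3) The two-point circuit.* At each call, draw $u$, $\Delta$ and $t\sim P$ independently. Put $x_\pm=\theta\pm\beta u\Delta$. Apply the call to

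$$2^{-1/2}(|x_+\rangle+|x_-\rangle)\,|t/B_0\rangle$$

and measure in the basis $2^{-1/2}(i|x_+\rangle\pm|x_-\rangle)$. The outcome $Y=\pm1$ has conditional mean $\sin tD$, where

$$D=\frac{F(w_k,x_+)-F(w_k,x_-)}{B_0}\in[-2,2].$$

Its conditional law does not depend on $v_k$. By (5), (8) and the symmetry of $\Delta$, the vector $B_0K_0(u)\Delta Y/\beta$ has mean

$$\nabla f(\theta)+\beta^{-1}\mathrm E\{\Delta Q\}.$$

Its squared norm is at most $Cd^2/r^2$. Let $\hat g$ be the average of $N$ such independent vectors. Then (7) and (13) give (11) for $\nu_3$, whatever the size of $v_k$.

*4) The iterations.* Fix one of the functions $\nu$. It is nonincreasing, while $N^2\nu(N)$ is nondecreasing and at least $1$. Put

$$\lambda=1-\frac{\mu^2}{4A^2},\qquad b=\lambda^{-1/2},\qquad N_0=\Big\lceil\max\Big\{\frac{512A^2}{\mu^2},\frac2{b-1}\Big\}\Big\rceil,$$

and define $N_l=\lfloor bN_{l-1}\rfloor$ and $\varepsilon_l=\nu(N_l)^{p/2}$. Then

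$$\frac{1+b}2\le\frac{N_l}{N_{l-1}}\le b,\qquad\varepsilon_{l-1}\le b\,\varepsilon_l .$$

If $\nu(N_l)>1$, leave the estimate unchanged at step $l$. Otherwise use $N_l$ calls with $r=\nu(N_l)^{1/(2\gamma)}$ and apply (6). Round the result to a rational point of the unit ball, with error at most $\varepsilon_l$.

By (A.1) and (A.2),

$$\|\theta-\mu A^{-2}\nabla f(\theta)-\theta^\star\|\le\Big(1-\frac{\mu^2}{2A^2}\Big)\|\theta-\theta^\star\| .$$

Let $e_l=(\mathrm E\|\hat\theta_l-\theta^\star\|^2)^{1/2}$. At each step that is performed, (11) and Minkowski's inequality give $e_l\le\lambda e_{l-1}+C\varepsilon_l$. Hence

$$e_l/\varepsilon_l\le\sqrt\lambda\;e_{l-1}/\varepsilon_{l-1}+C .$$

At a skipped step $e_l/\varepsilon_l\le2$, and initially $e_0/\varepsilon_0\le N_0$. So $e_l\le C\varepsilon_l$ for all $l$.

Stop at the largest $l\ge0$ with $N_1+\dots+N_l\le n$. Geometric growth gives $N_l\ge cn$, and so $e_l^2\le C\nu(n)^p$. Choosing the best available $\nu$ proves the theorem. ∎

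### C. Proof of Theorem 3

*1) A family of functions.* Given $\nu\in(0,1]$, put

$$r=\nu^{1/(2\gamma)},\qquad\delta=c_0r^{\gamma-1}/\sqrt d,\qquad\text{so that}\quad d\delta^2r^2=c_0^2\nu .$$

Here $c_0$ is a sufficiently small constant. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Let $\mu_0=(\mu+A)/2$. For $g\in\{-\delta,\delta\}^d$ define

$$\varphi(x)=x\,\chi_0(\|x\|^2/r^2),\qquad f_0(x)=\frac{\mu_0}2\|x\|^2,\qquad f_g=f_0+\langle g,\varphi\rangle .$$

Note that $\|\varphi(x)\|\le r$.

By the chain rule and scaling, the derivative of $\langle g,\varphi\rangle$ of order $l\le\ell+1$ has norm at most $Cc_0r^{\gamma-l}$, uniformly in $d$. The case $l=2$ gives $\mu\mathrm I\le\nabla^2f_g\le A\mathrm I$ for small $c_0$. For $\gamma>2$, interpolation between $l=\ell$ and $l=\ell+1$ gives (A.3).

The point $-g/\mu_0$ lies in the ball of radius $r/2$, where $\varphi(x)=x$. It is therefore the minimum point of $f_g$, and the minimum value is $-\|g\|^2/(2\mu_0)$. Thus (A.1–3) hold.

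*2) A testing bound.* In the examples below, the pairs $(w_k,v_k)$ are independent and identically distributed. A *dilation* of a call is a family of unit vectors $\Omega(x,t)$ such that

$$\langle\Omega(x',t'),\Omega(x,t)\rangle=\mathrm E\,e^{it(F(w,x)+v)-it'(F(w,x')+v)} .$$

Averaging (1) over the noise is the same as applying $|x,t\rangle\mapsto|x,t\rangle\otimes\Omega(x,t)$ and discarding the last factor. For a classical algorithm, the right-hand side above is multiplied by $\mathbf 1\{x=x'\}$.

**Lemma 2.** *Suppose that for every $g$ and $j$, the calls for $g$ and $g^j$ have dilations $\Omega,\Omega'$ satisfying*

$$|1-\langle\Omega(x,t),\Omega'(x,t)\rangle|\le\epsilon_j(x)\quad\text{for all }x,t,$$

*where $\sum_j\epsilon_j(x)\le d/(2n)$ for all $x$. Then the worst-case risk is at least $c\,c_0^2\nu^p$.*

*Proof.* Purify the operations of the algorithm. Let $\pi_{g,k}(x,t)$ be the squared norm of the component of its state at $(x,t)$ just before call $k$. This number does not depend on the choice of dilation.

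Run the algorithm for $g$ and $g^j$ with the stated dilations. The inner product of the two states starts at $1$ and changes only at calls. By the Cauchy–Schwarz inequality, call $k$ changes it by at most

$$\sum_{x,t}\epsilon_j(x)\,\frac{\pi_{g,k}(x,t)+\pi_{g^j,k}(x,t)}2 .$$

Let $o_{g,j}$ be the final inner product. Average over uniform $g$ and sum over $j$ and $k$. This gives $\sum_j\mathrm E_g(1-|o_{g,j}|)\le d/2$. By Jensen's inequality, $\sum_j\mathrm E_g|o_{g,j}|^2\ge d/4$.

By Helstrom's bound, the two error probabilities of any test between pure states with inner product $o$ sum to at least $1-\sqrt{1-|o|^2}\ge|o|^2/2$. A wrong sign in a coordinate of $\hat\theta$ costs at least $\delta^2/\mu_0^2$. So the average risk is at least

$$\frac{\delta^2}{4\mu_0^2}\sum_j\mathrm E_g|o_{g,j}|^2\ge\frac{d\delta^2}{16\mu_0^2}=\frac{c_0^2\nu^p}{16\mu_0^2}.\qquad∎$$

*3) Proof of (i).* Take $\nu=d/n$ and $v_k=0$. For $w$ uniform on the unit sphere, the first coordinate has second moment $1/d$ and fourth moment at most $3/d^2$. By Hölder's inequality, its mean absolute value $\omega$ is at least $(3d)^{-1/2}$.

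Under hypothesis $g$, give $w$ the density $1+\langle h_g,w\rangle$ with respect to the uniform law, where $h_g=2rg/(\sigma\omega)$. This is a density because $\|h_g\|\le Cc_0d/\sqrt n\le1/2$. Put

$$F(w,x)=f_0(x)+\frac\sigma{2r}\|\varphi(x)\|\operatorname{sign}\langle w,\varphi(x)\rangle .$$

Rotational symmetry gives $\mathrm EF(w,x)=f_g(x)$. Since $|F-f_0|\le\sigma/2$, condition (B.1) holds.

Use the dilation $\Omega(x,t)=e^{itF(\cdot,x)}(1+\langle h_g,\cdot\rangle)^{1/2}$ in $L^2$ of the sphere. For neighboring hypotheses,

$$0\le1-\langle\Omega,\Omega'\rangle\le\frac{\|h_g-h_{g^j}\|^2}{4d}\le\frac{12\delta^2r^2}{\sigma^2}.$$

The sum over $j$ is at most $Cc_0^2d/n$, so Lemma 2 applies for small $c_0$.

This inner product is the Hellinger affinity of the two laws of $w$. If $w_1,\dots,w_n$ are disclosed, the same testing argument applies with $o_{g,j}$ equal to its $n$th power. This proves Remark 2.

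*4) Proof of (ii).* Take $\nu=\min\{d^2L^2/n^2,\ d^2/n\}$. Put

$$F(w,x)=f_0(x)+\frac\sigma2w^{(x)},$$

where the signs $w^{(x)}$, $x\in\mathbb Q^d$, are independent with means $\eta_g(x)=2\langle g,\varphi(x)\rangle/\sigma$. For small $c_0$ we have $|\eta_g|\le1/2$. Conditions (B.1) and (W) hold.

First let $C_v>1$. Give $v$ the density $\chi^2$, where

$$\chi(v)=C_v^{-1/2}\cos\frac{\pi v}{2C_v}\quad\text{for }|v|\le C_v,$$

and $\chi=0$ elsewhere. Write $\tau=\sigma t/2$, $\eta=\eta_g(x)$ and $\chi_t(v)=e^{itv}\chi(v)$. We have

$$e^{i\tau w^{(x)}}=\cos\tau+i\eta\sin\tau+i(w^{(x)}-\eta)\sin\tau .$$

Hence a dilation is

$$\Omega_g(x,t)=e^{itf_0(x)}\Big[(\cos\tau+i\eta\sin\tau)|\varnothing\rangle+i\sqrt{1-\eta^2}\,\sin\tau\,|x\rangle\Big]\otimes\chi_t ,$$

where $|\varnothing\rangle$ and the vectors $|x\rangle$ are orthonormal.

Consider the self-adjoint operator $\hat\tau=-i(\sigma/2)\,d/dv$ on $L^2(\mathbb R)$. Since $\|\chi'\|=\pi/(2C_v)$, its law in the state $\chi_t$ is that of $\tau+\kappa Z$, where

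$$\kappa=\frac{\pi\sigma}{4C_v},\qquad\mathrm EZ^2=1 .$$

We use this approximate record of the frequency to bring neighboring dilations closer. Put

$$\eta'=\eta_{g^j}(x),\qquad\Lambda=\sqrt{(1-\eta^2)(1-\eta'^2)}\ge\frac34,\qquad\vartheta(x)=\frac{\eta'-\eta}\Lambda,\qquad h(y)=\frac{\sin y\cos y}{\sin^2y+\kappa^2}.$$

Let $\mathcal U$ act as the identity on $|\varnothing\rangle\otimes L^2(\mathbb R)$ and as $e^{-i\vartheta(x)h(\hat\tau)}$ on each subspace $|x\rangle\otimes L^2(\mathbb R)$. This is a single unitary operator, so $\mathcal U\Omega_{g^j}$ is also a dilation for $g^j$. Direct calculation gives

$$\langle\Omega_g,\mathcal U\Omega_{g^j}\rangle=\cos^2\tau+\eta\eta'\sin^2\tau+i(\eta'-\eta)\sin\tau\cos\tau+\Lambda\sin^2\tau\;\mathrm Ee^{-i\vartheta h(y)},$$

where $y=\tau+\kappa Z$.

The identity $(1-\eta\eta')^2-\Lambda^2=(\eta-\eta')^2$ implies $0\le1-\eta\eta'-\Lambda\le(\eta-\eta')^2$. Using $|e^{-ix}-1+ix|\le x^2/2$, we get

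$$\begin{aligned}
|1-\langle\Omega_g,\mathcal U\Omega_{g^j}\rangle|\le{}&(\eta-\eta')^2\big(1+\mathrm E\{h(y)^2\sin^2\tau\}\big)\\
&+|\eta-\eta'|\;\mathrm E\big|\sin\tau\cos\tau-h(y)\sin^2\tau\big| .
\end{aligned} \tag{14}$$

Now $|h(y)|\le1/(2\kappa)$, $|h(y)\sin y|\le1$ and $|\sin\tau-\sin y|\le\kappa|Z|$. Hence $|h(y)\sin\tau|\le1+|Z|/2$, and the first expectation in (14) is at most $9/4$.

For the second expectation, write

$$\sin\tau\cos\tau-h(y)\sin^2\tau=(\sin\tau\cos\tau-\sin y\cos y)+\kappa^2h(y)+h(y)(\sin^2y-\sin^2\tau).$$

The three terms are bounded in absolute value by $\kappa|Z|$, $\kappa/2$ and $\kappa(2|Z|+Z^2/2)$. So this expectation is at most $4\kappa\le C/L$.

If $C_v\le1$, take $v=0$ and omit both $\chi_t$ and $\mathcal U$. The same calculation bounds the left side of (14) by $(\eta-\eta')^2+|\eta-\eta'|$, and here $L\le2$.

In both cases $|\eta-\eta'|=4\delta|\varphi_j(x)|/\sigma$. We may therefore take

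$$\epsilon_j(x)=C\big(\delta^2\varphi_j(x)^2+\delta|\varphi_j(x)|/L\big).$$

By the choice of $\nu$,

$$\sum_j\epsilon_j(x)\le C\Big(\delta^2r^2+\frac{\sqrt d\,\delta r}L\Big)=C\Big(\frac{c_0^2\nu}d+\frac{c_0\sqrt\nu}L\Big)\le C(c_0^2+c_0)\frac dn .$$

Lemma 2 applies for small $c_0$.

*5) Proof of (iii).* Use the same $F$ as in step 4, with $v_k=0$ and $\nu=d^2/n$. A classical call has the dilation

$$e^{itf_0(x)}|x\rangle\otimes\sum_\pm\sqrt{\frac{1\pm\eta}2}\;e^{\pm i\tau}|\pm\rangle .$$

For neighboring hypotheses the inner product is $\frac12\sum_\pm\sqrt{(1\pm\eta)(1\pm\eta')}$. This lies between $1-(\eta-\eta')^2$ and $1$. Thus $\sum_j\epsilon_j(x)\le C\delta^2r^2=Cc_0^2d/n$, and Lemma 2 completes the proof. ∎
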